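\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{An Elementary Proof of Near Optimal Delay for Power Aware Scheduling with Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the online algorithm of Wei and Neely for sending packets over a fading link with rateless codes. Packet lengths and channel gains are independent i.i.d. sequences with finitely many values. There are finitely many power levels, and the lowest is below the average power budget. Wei and Neely showed that their algorithm, run with parameter $V$, meets the budget and has average delay within $\mathcal{O}(1/V)$ of optimal with probability 1. Their proof imports the existence of an optimal randomized stationary policy and a strong law for martingales. We give a short, self-contained proof, with a smaller constant, that uses neither. It compares the algorithm with an arbitrary feasible policy by weak duality, and applies the same two elementary inequalities to two queues.
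\end{abstract}

\section{Introduction}
Consider a source that sends packets one after another over a slotted fading link. In each slot it picks a power level before learning the channel gain, and the receiver decodes a packet once it has collected enough mutual information. Higher power shortens the delay, but average power is limited by a budget.

Wei and Neely \cite{WN} treat this problem for independent i.i.d. packet lengths and gains with finitely many values, and finitely many power levels of which the lowest is below the budget. They give a drift-plus-penalty algorithm \cite{book} with a parameter $V>0$. Their main theorem says that it meets the budget and that, with probability 1, its average delay exceeds the optimum by at most $C_0/V$, where $C_0$ does not depend on $V$. Our aim is to prove this theorem from first principles.

The proof in \cite{WN} rests on two results that are not proved there. (i) The optimum over all causal policies is attained by a randomized stationary policy. Such statements require a description of the convex set of achievable averages and a limiting argument within it (see \cite{renewal}). (ii) A bound on conditional drift yields a bound on sample path averages. This comes from \cite{prob1}, where it is derived from Kolmogorov's strong law for martingale differences.

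Related analyses use similar tools. Work in \cite{HN} bounds drift-plus-penalty by the Lagrange dual function, as we do. It treats expected averages, and deduces the needed inequality from a strong duality theorem proved by convexification. Works in \cite{ESO} and \cite{BR} obtain probability 1 guarantees for stochastic dual subgradient methods with observed states, using the strong law of large numbers. Work in \cite{WYN} obtains finite time bounds from stationary optimality and supermartingale concentration.

The contribution of this paper is to remove both (i) and (ii). First, the algorithm only has to be compared with a number, the optimal delay. That comparison follows from Fatou's lemma applied to any feasible policy, so no optimal or stationary policy is needed. Second, we feed the excess cost of each packet into a second queue that exists only in the analysis. The squaring inequality that is needed anyway for the power queue shows that this queue grows sublinearly, which gives the probability 1 bound. Beyond conditioning, the only tools from probability are Fatou's lemma and monotone convergence.

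The individual devices are known, and we claim only the resulting proof. The squaring step and the idea behind the bound on the power queue are retained from \cite{WN}. The excess cost is the supermartingale increment of \cite{WYN}. Sublinear growth of a queue with bounded quadratic drift is Theorem 3 in the preprint of \cite{prob1}; we prove the case we need by Rajchman's device of passing to square indices \cite[Sec.~5.1]{Chung}. Obtaining a law of large numbers from a squared distance goes back to Blackwell's approachability argument \cite{Blackwell}, \cite[Sec.~1.3.6]{Perchet}, and stochastic recursions appear in other short proofs of the strong law \cite{Fitz}.

\section{Problem Formulation}
We use the model of \cite{WN}. Packet $f\in\{0,1,\ldots\}$ has length $L[f]$ in a finite set $\mathcal{L}$ of positive integers. In slot $t\in\{0,1,\ldots\}$ the channel gain $\alpha(t)$ lies in a finite set $\mathcal{A}$, and the source picks $P(t)$ from a finite set $\mathcal{P}$ of positive power levels, the lowest being $P_1$. The receiver then gains $K(\alpha(t),P(t))$ units of information, where $K$ is positive, integer valued, and nondecreasing in the power.

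Packet $f$ occupies \emph{frame} $f$, which consists of slots $t_f,\ldots,t_{f+1}-1$, with $t_0=0$. The frame ends as soon as the information gained in it reaches $L[f]$. Given a power budget $\beta$, define the delay and the excess energy of frame $f$ by
\[
T[f]=t_{f+1}-t_f,\qquad Y[f]=\sum_{t=t_f}^{t_{f+1}-1}(P(t)-\beta).
\]

\begin{assumption}\label{a_iid}
The sequences $\{L[f]\}$ and $\{\alpha(t)\}$ are i.i.d. and independent of each other. Values of probability zero are removed from $\mathcal{L}$ and $\mathcal{A}$.
\end{assumption}

\begin{assumption}\label{a_slack}
The lowest power level is below the budget: $P_1<\beta$.
\end{assumption}

Let $L_{\max}=\max\mathcal{L}$ and $K_{\min}=\min_{\alpha\in\mathcal{A}}K(\alpha,P_1)$, and put
\[
N=\left\lceil L_{\max}/K_{\min}\right\rceil,\qquad B=N\max_{P\in\mathcal{P}}|P-\beta|.
\]
However the powers are chosen, $1\leq T[f]\leq N$ and $|Y[f]|\leq B$.

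A \emph{policy} chooses $P(t)$ as a measurable function of the past gains, the lengths of the past and current packets, and an independent random seed $U$. It may be designed with knowledge of both distributions. Write $\overline{T}[F]$ and $\overline{Y}[F]$ for the averages of $T[f]$ and $Y[f]$ over $0\leq f<F$. A policy is \emph{feasible} if
\begin{equation}\label{constraint}
\limsup_{F\to\infty}\overline{Y}[F]\leq0\quad\text{with probability 1}.
\end{equation}
Always using $P_1$ is feasible. The optimal delay is
\begin{equation}\label{optimum}
\theta^*=\inf_{\text{feasible policies}}\expect{\limsup_{F\to\infty}\overline{T}[F]}\in[1,N].
\end{equation}
The problem is written with limits in \cite{WN}. Requiring the limits to exist cannot lower $\theta^*$, so a delay bound in terms of \eqref{optimum} implies the bound stated there.

A \emph{plan} is a deterministic rule for a single frame. It picks each power from the packet length and the gains already seen in that frame. There are finitely many plans, since a frame has at most $N$ slots. Let $\tau(\pi)$ and $y(\pi)$ be the means of $T[0]$ and $Y[0]$ under plan $\pi$.

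Let $\mathcal{H}[f]$ be the history consisting of $U$, the lengths $L[0],\ldots,L[f-1]$, and the gains before slot $t_f$. Once $\mathcal{H}[f]$ is fixed, any policy follows some plan $\pi[f]$ during frame $f$. The event $\{t_f=t\}$ is decided by $U$, $L[0],\ldots,L[f-1]$ and $\alpha(0),\ldots,\alpha(t-1)$. By Assumption \ref{a_iid}, the sequence $(L[f],\alpha(t_f),\alpha(t_f+1),\ldots)$ is therefore independent of $\mathcal{H}[f]$, with the same law for every $f$. Hence, under every policy,
\begin{equation}\label{renewal}
\expect{(T[f],Y[f])\mid\mathcal{H}[f]}=\big(\tau(\pi[f]),\,y(\pi[f])\big).
\end{equation}

\section{The Online Algorithm}\label{s_algorithm}
Fix $V>0$ and set $Q[0]=0$. In frame $f$, the algorithm of \cite{WN} does the following.
\begin{itemize}
\item Given $Q[f]$ and $L[f]$, it follows a plan that minimizes the expectation, over the gains, of the cost
\begin{equation}\label{cost}
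VT[f]+Q[f]Y[f].
\end{equation}
\item When the frame ends, it updates the power queue by
\[
Q[f+1]=\max\{Q[f]+Y[f],\,0\}.
\]
\end{itemize}
A minimizer exists because there are finitely many plans. A dynamic program for finding one is given in \cite{WN}. Our analysis does not depend on how the minimizer is found, and it allows any causal rule for breaking ties.

\section{Performance Analysis}
We first record two inequalities that hold for every queue. We then bound the power queue, compare the cost \eqref{cost} with $\theta^*$, and prove the theorem.

\subsection{Two queue inequalities}
The \emph{queue fed by} a real sequence $x[f]$ is defined by $z[0]=0$ and $z[f+1]=\max\{z[f]+x[f],0\}$. Thus $Q$ is the queue fed by $Y$.

\begin{lemma}\label{l_queue}
If $z$ is the queue fed by $x$, and $|x[f]|\leq b$ for all $f$, then for every $F\geq1$,
\begin{align}
\sum_{f=0}^{F-1}x[f]&\leq z[F],\label{linear}\\
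z[F]^2&\leq 2\sum_{f=0}^{F-1}z[f]x[f]+Fb^2.\label{square}
\end{align}
\end{lemma}
\begin{IEEEproof}
The update gives $x[f]\leq z[f+1]-z[f]$. It also gives $z[f+1]^2\leq(z[f]+x[f])^2$, so that $z[f+1]^2-z[f]^2\leq 2z[f]x[f]+b^2$. Sum over $0\leq f<F$.
\end{IEEEproof}

\subsection{Power constraint via a bounded queue}
\begin{lemma}\label{l_bound}
On every sample path of the algorithm and for all $f$,
\[
Q[f]\leq Q_{\max}\triangleq\frac{V}{\beta-P_1}+B.
\]
\end{lemma}
\begin{IEEEproof}
The queue starts at 0 and rises by at most $B$ per frame. So it suffices to show that it cannot rise when $Q[f]>V/(\beta-P_1)$. Write the cost \eqref{cost} as
\[
\big(V-Q[f](\beta-P_1)\big)T[f]+Q[f]\sum_{t=t_f}^{t_{f+1}-1}(P(t)-P_1).
\]
For such $Q[f]$, the coefficient of $T[f]$ is negative. Fix any sequence of $N$ gains. Using $P_1$ throughout maximizes $T[f]$, because $K$ is nondecreasing in the power, so it minimizes the first term. It is also the only way to minimize the second term. Each such gain sequence has positive probability, so a minimizing plan uses only $P_1$. Then $Y[f]<0$ and the queue does not rise.
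\end{IEEEproof}

\subsection{Key inequality via weak duality}
Define the \emph{excess cost} of the algorithm in frame $f$ by
\[
X[f]=V(T[f]-\theta^*)+Q[f]Y[f].
\]

\begin{lemma}\label{l_key}
Under the algorithm, $\expect{X[f]\mid\mathcal{H}[f]}\leq0$ for all $f$.
\end{lemma}
\begin{IEEEproof}
For $q\geq0$, let $g(q)=\min_\pi\{V\tau(\pi)+q\,y(\pi)\}$. The algorithm's plan is best for each packet length, hence also on average over the length. So \eqref{renewal} gives
\[
\expect{X[f]\mid\mathcal{H}[f]}=g(Q[f])-V\theta^*,
\]
and it suffices to prove $g(q)\leq V\theta^*$ for every constant $q\geq0$.

Take any feasible policy and mark its variables with primes. By \eqref{renewal}, $g(q)\leq\expect{VT'[f]+qY'[f]}$ for every $f$. Averaging over frames gives
\begin{align*}
g(q)&\leq\limsup_{F\to\infty}\expect{V\overline{T'}[F]+q\overline{Y'}[F]}\\
&\leq V\,\expect{\limsup_{F\to\infty}\overline{T'}[F]},
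\end{align*}
where the second step uses Fatou's lemma for uniformly bounded variables, followed by \eqref{constraint}. Now take the infimum over feasible policies.
\end{IEEEproof}

\subsection{Near optimal delay via a second queue}
\begin{theorem}\label{t_main}
Under Assumptions \ref{a_iid} and \ref{a_slack}, for every $V>0$, the algorithm of Section \ref{s_algorithm} has $\overline{Y}[F]\leq Q_{\max}/F$ for all $F\geq1$ on every sample path. In particular, it satisfies the power constraint \eqref{constraint}. Moreover, with probability 1,
\[
\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}T[f]\leq\theta^*+\frac{C_0}{V},
\]
where $C_0=B^2/2$ does not depend on $V$.
\end{theorem}
\begin{IEEEproof}
First apply Lemma \ref{l_queue} to $Q$. Inequality \eqref{linear} and Lemma \ref{l_bound} give the power bound. Since $Q[F]^2\geq0$, inequality \eqref{square} gives
\begin{equation}\label{bill}
\sum_{f=0}^{F-1}Q[f]Y[f]\geq-FC_0.
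\end{equation}

Next apply Lemma \ref{l_queue} to the queue $Z$ fed by $X$. This is allowed because $|X[f]|\leq M\triangleq VN+Q_{\max}B$ by Lemma \ref{l_bound}. Inequality \eqref{linear}, together with \eqref{bill}, gives $Z[F]\geq VF(\overline{T}[F]-\theta^*)-FC_0$, that is,
\begin{equation}\label{pathwise}
\overline{T}[F]\leq\theta^*+\frac{C_0}{V}+\frac{Z[F]}{VF}.
\end{equation}

It remains to show that $Z[F]/F\to0$ with probability 1. Since $Z[f]$ is nonnegative and determined by $\mathcal{H}[f]$, Lemma \ref{l_key} gives $\expect{Z[f]X[f]}\leq0$. So \eqref{square} yields $\expect{Z[F]^2}\leq FM^2$, and by monotone convergence
\[
\expect{\sum_{n=1}^\infty\left(\frac{Z[n^2]}{n^2}\right)^2}\leq\sum_{n=1}^\infty\frac{M^2}{n^2}<\infty.
\]
With probability 1 the series inside the expectation is finite, and then $Z[n^2]/n^2\to0$. Finally, $Z$ rises by at most $M$ per frame, so for $n^2\leq F<(n+1)^2$,
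\[
0\leq\frac{Z[F]}{F}\leq\frac{Z[n^2]+2nM}{n^2}\to0.
\]
Letting $F\to\infty$ in \eqref{pathwise} completes the proof.
\end{IEEEproof}

The constant in \cite{WN} is $\frac12N^2(\max\mathcal{P}+\beta)^2$, which is larger than $B^2/2$. Theorem \ref{t_main} therefore contains Theorem 1 of \cite{WN}, including the explicit constant from its proof.

\begin{thebibliography}{99}

\bibitem{WN}
X. Wei and M. J. Neely, ``Delay optimal power aware opportunistic scheduling with mutual information accumulation,'' arXiv:1509.07759, 2015.

\bibitem{book}
M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{renewal}
M. J. Neely, ``Dynamic optimization and learning for renewal systems,'' \emph{IEEE Trans. Automatic Control}, vol. 58, no. 1, 2013. Preprint: arXiv:1011.5942.

\bibitem{prob1}
M. J. Neely, ``Stability and probability 1 convergence for queueing networks via Lyapunov optimization,'' \emph{Journal of Applied Mathematics}, 2012. Preprint: ``Queue stability and probability 1 convergence via Lyapunov optimization,'' arXiv:1008.3519.

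\bibitem{HN}
L. Huang and M. J. Neely, ``Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.

\bibitem{ESO}
A. Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Processing}, vol. 58, no. 12, pp. 6369--6386, 2010.

\bibitem{BR}
A. S. Bedi and K. Rajawat, ``Network resource allocation via stochastic subgradient descent: Convergence rate,'' arXiv:1702.08054, 2017.

\bibitem{WYN}
X. Wei, H. Yu, and M. J. Neely, ``A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization,'' arXiv:1510.02973, 2015.

\bibitem{Chung}
K. L. Chung, \emph{A Course in Probability Theory}, 3rd ed. Academic Press, 2001.

\bibitem{Blackwell}
D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific Journal of Mathematics}, vol. 6, no. 1, pp. 1--8, 1956.

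\bibitem{Perchet}
V. Perchet, ``Approachability, regret and calibration; implications and equivalences,'' arXiv:1301.2663, 2013.

\bibitem{Fitz}
P. J. Fitzsimmons, ``On a proof of the strong law of large numbers,'' arXiv:2111.05766, 2021.

\end{thebibliography}

\end{document}
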